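# Sign Rounding and the Iteration Cost of Target-Specific Spectral Clustering in Sparse Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparse a network can be for FLICKER, the target-specific power iteration of Wang (2026), to reveal its communities. Consider a two-community bipartite block model with $n$ nodes per side, contrast $\epsilon$ and mean degree $d$, where $\epsilon d\sim\sqrt{2\tau\log n/\log\log n}$. For $\tau>1/2$, the signs of the iterate recover the communities after $O(\log n)$ iterations. For $\tau<1/2$, every threshold rule needs polynomially many iterations, however accurate the target is. For $1/4<\tau<1/2$, the number of iterations needed is exactly $n^{1-2\tau+o(1)}$, and the optimal degree of a bounded polynomial filter is $n^{1/2-\tau+o(1)}$. When $\tau<1$, these successful iterates are asymptotically orthogonal to the label vector, and $k$-means on them is no better than guessing. The thresholds are therefore invisible to Euclidean perturbation bounds. The proofs use $\ell_1$ resolvent estimates and a local limit estimate for the eigenvalues created by high-degree nodes.

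## 1 Introduction

Spectral clustering first approximates a singular vector and then rounds it to a partition. Its analysis usually connects the two stages by showing that the computed vector is close to a population singular vector.

This breaks down in sparse networks. When the mean degree is $o(\sqrt{\log n/\log\log n})$, high-degree nodes create the leading eigenvalues (Krivelevich and Sudakov, 2003; Benaych-Georges et al., 2019). The standard remedies change the matrix, by trimming these nodes (Feige and Ofek, 2005; Le et al., 2017) or by using non-backtracking walks (Krzakala et al., 2013).

Less is known about the unmodified matrix when its signal lies among the eigenvalues of high-degree nodes. Alt et al. (2024) prove localization at such nodes for $d\gg\sqrt{\log n}\,\log\log n$, where the signal is still an outlier. Aizenman et al. (2015) study a flat state embedded among localized states for a diagonal matrix plus a rank-one term, and show that $\ell_1$ and $\ell_2$ delocalization can differ. Neither work concerns rounding or iteration counts.

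### 1.1 Target-Specific Iteration in Sparse Networks

Wang (2026) proposes FLICKER for bipartite networks whose rows are stored on several servers. It converges to the singular vector whose singular value is nearest to a prescribed target, so it can in principle ignore spurious leading singular values. Theorem 3 of that paper gives misclustering rate $O(1/d)$ after $O(\log n)$ iterations when $d\ge C\log n$. The discussion there suggests weak consistency for every $d\to\infty$, provided that the targets select the right directions.

We ask how far the degree can be lowered when a good target is available, and at what cost in iterations.

### 1.2 Our Contribution and Organization

- We show that $O(\log n)$ iterations achieve the rate $O(1/d)$ once $\epsilon d$ exceeds $\sqrt{\log n/\log\log n}$ by any constant factor greater than one, if $k$-means is replaced by taking signs.
- We show that this constant is sharp. Below it, every threshold rule needs polynomially many iterations. This includes the projected iteration used in Sequential BiFLICKER.
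- We determine the iteration exponent until the degree has dropped by a further factor $\sqrt2$, both for FLICKER and for bounded polynomial filters.

Two ideas are adapted from Alt et al. (2024): building an approximate eigenvector at one high-degree node after deleting the others, and obtaining anti-concentration by resampling its neighborhood at many depths. We also need a lower bound on the resulting eigenvalue density, and a lower bound on spectral projections at typical nodes.

Section 2 states the results, and Section 3 proves them from two auxiliary statements. The Supplementary Material proves those statements.

## 2 Community Detection from Signs

Fix $\epsilon\in(0,1)$ and balanced labels $z_1,z_2\in\{\pm1\}^n$. The entries of $B\in\{0,1\}^{n\times n}$ are independent, with
$$\mathbb P(B_{ij}=1)=\frac dn\{1+\epsilon z_1(i)z_2(j)\}.$$
This model satisfies Assumption 1 of Wang (2026). The nonzero singular values of $\mathbb EB$ are $d$ and $\mu=\epsilon d$, and the second carries the labels.

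**Assumption 1.** $\mu^2\log d/\log n\to\tau\in(0,\infty)$. Equivalently, $\mu\sim\sqrt{2\tau\log n/\log\log n}$.

With target $\sigma$ and step size $\eta$, the left FLICKER iterate is a positive multiple of
$$w=M^Tg,\qquad M=I-\eta(\sigma^2I-BB^\top)^2,\qquad g\sim\mathcal N(0,I_n).$$
Here $M^T$ is the $T$-th power. The iterate does not depend on how the rows are divided among servers, and the right side is symmetric.

Throughout, $\sigma=(1+o(1))\mu$, and $\eta$ satisfies Wang's condition $0<\eta<1/\max_i(\sigma^2-\sigma_i(B)^2)^2$. Both may depend on $B$, but not on $g$. With high probability (w.h.p.), $(1-o(1))d\le\|B\|\le Cd$, so the largest permitted step has order $d^{-4}$. We write $\mathrm{Err}$ for the fraction of misclustered left nodes, minimized over the two labelings.

**Theorem 1 (Recovery).** *Let $\eta\asymp d^{-4}$, and consider either of the following cases.*

*(i) $\tau>1/2$, $\sigma$ is any target as above, and $T=\lceil C_T\log n\rceil$ with $C_T$ a sufficiently large constant.*

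*(ii) $1/4<\tau\le1/2$, $T=\lceil n^{1-2\tau+\kappa}\rceil$ for a fixed $\kappa\in(0,2\tau-1/2)$, and $\sigma$ is a suitable deterministic target.*

*Then w.h.p. $\mathrm{Err}(\operatorname{sgn}w)=O(1/d)$. If $\tau<1$, then also w.h.p.*
$$\frac{\langle w,z_1\rangle^2}{n\|w\|^2}\le\frac{\|w\|_1^2}{n\|w\|^2}\le n^{-c}$$
*for some $c>0$, and every optimal $2$-means partition of the entries of $w$ has error $1/2-o(1)$.*

A *threshold rule* splits the entries of $w$ at an arbitrary, possibly data-dependent, value. Sign rounding and $2$-means are examples.

**Theorem 2 (Lower bound).** *Let $\tau<1/2$, put $\alpha=\min\{\tau,1/2-\tau\}$, and fix $\kappa\in(0,\alpha)$. Let $w$ be either of the following.*

*(i) $w=(PM)^Tg$, where $T\le n^{2\alpha-\kappa}$ and $P$ is an orthogonal projection of bounded corank, possibly $P=I$.*

*(ii) $w=q(BB^\top)g$, where the polynomial $q$ has degree at most $n^{\alpha-\kappa}$, $|q|\le1$ on $[0,\|B\|^2]$, and $|q(\sigma^2)|\ge1/2$.*

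*Here $T$, $P$ and $q$ may depend on $B$, but not on $g$. Then w.h.p. $\mathrm{Err}(\operatorname{sgn}w)=1/2-o(1)$, and every threshold rule has error at least $1/4-o(1)$.*

The exponent has a simple explanation. After $T$ steps, the iteration retains a spectral window of width about $T^{-1/2}$. This window holds the signal and about $n^{1-\tau}T^{-1/2}$ localized vectors, all with comparable Gaussian coefficients. The localized vectors dominate in $\ell_2$. However, each has $\ell_1$ norm $n^{o(1)}$, whereas the signal has $\ell_1$ norm $\sqrt n$. The signal therefore decides most signs when $n^{1-\tau}T^{-1/2}\ll\sqrt n$.

**Remark 1.** Part (ii) of Theorem 2 is also sharp for $1/4<\tau<1/2$. On $[-1,1]$, the monomial $x^T$ is within $n^{-10}$ of a polynomial of degree $O(\sqrt{T\log n})$ (Sachdeva and Vishnoi, 2014), and the proof of Theorem 1 tolerates this error.

**Remark 2.** For $\tau\le1/4$ we prove no upper bound, and we do not expect the exponent $2\tau$ to be sharp below $1/4$. Degrees of smaller order than in Assumption 1 are not treated. Theorem 2 concerns rounding the run aimed at $\mu$ on the unmodified matrix. It is not an information-theoretic bound, since trimmed methods succeed in this regime.

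## 3 Theoretical Guarantee

Constants $c,C>0$ may depend on all fixed parameters. We write $x\lesssim y$ for $x\le n^{o(1)}y$, uniformly over nodes and spectral parameters. In particular, $d\lesssim1$ and $(\log d)^{Cd^2}\lesssim1$. *Overwhelming* probability means $1-n^{-\omega(1)}$.

Let $Z$ be a sum of independent Bernoulli variables with parameters $O(d/n)$ and mean of order $d$. For integers $k\sim s\mu^2$, Stirling's formula gives
$$\mathbb P(Z=k)=n^{-s\tau+o(1)},\qquad \mathbb P(Z\ge k)=n^{-s\tau+o(1)}.\tag{1}$$

### 3.1 Hubs and the Trimmed Network

Let $A$ be the adjacency matrix on all $N=2n$ nodes. Its positive eigenvalues are the positive singular values of $B$. The left half of a corresponding unit eigenvector is $1/\sqrt2$ times a left singular vector. We call the four communities *classes* and put $y=(z_1,z_2)/\sqrt N$.

Fix a small $\delta\in(0,1-\epsilon)$ and set
$$D=(1-\delta)\mu^2,\qquad p=n^{-(1-\delta)\tau},\qquad \Lambda=n^{2\delta\tau},\qquad \mathcal I=\{E:|E-\mu|\le\delta\mu/8\}.$$
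A *hub* is a node of degree at least $D$. Let $H$ be the set of hubs and $V_0$ its complement. By (1), $|H|\lesssim np$ w.h.p. Let $A_0$ be the $V_0\times V_0$ block of $A$, and let $X$ be the $V_0\times H$ block, with columns $X_h$. Vectors and matrices are padded with zeros when needed.

**Lemma 1.** *With probability $1-O(n^{-10})$, all degrees are $O(d^2)$, $\|A\|=O(d)$, and the following hold.*

*(a) $A_0$ has exactly one eigenvalue $E_0$ within $\delta\mu/3$ of $\mu$, and $E_0=\mu+O(d^{3/4})$. Its unit eigenvector $u$ satisfies $\|u-y\|=o(1)$ and $\|u\|_\infty\lesssim n^{-1/2}$.*

*(b) Let $R(E)$ equal $(E-A_0)^{-1}$ on $u^\perp\subset\mathbb R^{V_0}$, with $R(E)u=0$. For $E\in\mathcal I$, we have $\|R(E)\|\le C/d$ and, entrywise, $|R(E)|,|R'(E)|\le\bar R$. Here $\bar R$ is symmetric, depends only on $A_0$, and has row sums $\lesssim1$.*

*(c) Principal submatrices of $A_0$ on at most $\sqrt n$ nodes have norm at most $(1-3\delta/8)\mu$. Spheres of radius $\ell\le\log_dn$ have $\lesssim d^\ell$ nodes.*

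*Moreover, w.h.p. $\|u-y\|^2=O(1/d)$ and $|E_0-\sigma_n|\le n^{-1/3}$ for a deterministic $\sigma_n$.*

Put $b=X^\top u$, so that $\|b\|_\infty\lesssim n^{-1/2}$. For distinct hubs $h,h'$, define
$$f_h(E)=E-X_h^\top R(E)X_h,\quad \Theta_{hh'}(E)=A_{hh'}+X_h^\top R(E)X_{h'},\quad J_{hh'}=A_{hh'}+X_h^\top\bar RX_{h'}.$$
Set $\Theta_{hh}=J_{hh}=0$ and $J_h=\sum_{h'}J_{hh'}$. On $\mathcal I$ we have $|\Theta|\le J$ and $1\le f_h'=1+\|RX_h\|^2\le C$.

If $A\psi=\lambda\psi$ with $\lambda\in\mathcal I$, the two block rows of this equation give
$$\psi|_{V_0}=\langle u,\psi\rangle u+R(\lambda)X\psi|_H,\tag{2}$$
$$f_h(\lambda)\psi_h=b_h\langle u,\psi\rangle+\sum_{h'}\Theta_{hh'}(\lambda)\psi_{h'}.\tag{3}$$

Let $U$ consist of the nodes of $V_0$ whose degree in $A_0$ is below $(1-2\delta)\mu^2$. A hub is *pure* if all its neighbors lie in $U$.

Now let $\tau<1$, and take a deterministic width $\zeta=n^{-\beta+o(1)}$ with $0<\beta<\min\{\tau,1-\tau,1/4\}$. Call $\zeta$ *wide* if $\beta<1/2-\tau$. We always take $\delta$ so small that
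$$\Lambda^{11}\le\min\{1/\zeta,\ \zeta/p,\ np\zeta\},\qquad\text{and}\quad \Lambda^{11}n^{2\delta}\le\sqrt n\,p\zeta\ \text{ if $\zeta$ is wide}.\tag{4}$$
Given $E$, put $F_h=\max\{|f_h(E)|,\zeta\}$. Let $\gamma_h=\min\{1,J_h/F_h\}$ for pure hubs and $\gamma_h=1$ for the others. A pure hub is *resonant* if $|f_h(E)|\le\zeta/2$. Finally, set $t=p\zeta/\Lambda^3$.

**Proposition 1 (Hub statistics).** *W.h.p., uniformly in $E\in\mathcal I$:*

*(a) $\sum_{h\text{ pure}}1/F_h\lesssim np$.*

*(b) $\sum_h\gamma_h\lesssim np\zeta/\Lambda^{10}$, and $\max_{h'}\sum_{h\text{ pure}}\min\{1,J_{hh'}/F_h\}\lesssim1$.*

*(c) The number of resonant hubs is $\gtrsim np\zeta/\Lambda$.*

*(d) If $\zeta$ is wide, then for all but $o(n)$ nodes $j$ there is a resonant $h$ with $|(R(E)X)_{jh}|\ge t$.*

### 3.2 Spectral Windows

For an interval $W\subset\mathcal I$, let $\Pi$ be the spectral projection of $A$ on $W$, and put $a_j=\|\Pi e_j\|$.

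**Proposition 2.** *In the setting of Proposition 1, w.h.p. every window $W=[E-\zeta,E+\zeta]\subset\mathcal I$ satisfies:*

*(a) $\sum_{h\in H}a_h\lesssim np\zeta$.*

*(b) $\operatorname{rank}\Pi\gtrsim np\zeta/\Lambda$.*

*(c) If $\zeta$ is wide, then $a_j\ge ct$ for all but $o(n)$ nodes.*

*(d) If $E=E_0$, then $\|\Pi u\|=1-o(1)$.*

*Proof.* **Step 1: Mass at the hubs.** Let $H_*$ be the set of pure hubs with $|f_h(E)|\le C_0\zeta$, where $C_0$ is twice the upper bound on $f_h'$. Proposition 1(a) gives $|H_*|\lesssim np\zeta$.

Every other pure hub has $|f_h|\ge F_h/2$ on $W$. Taking the $\ell_2$ norm of (3) over an orthonormal eigenbasis of the window gives $a_h\le2(|b_h|+J_h)/F_h$. Since also $a_h\le1$,
$$\sum_{h\notin H_*}a_h\lesssim\sqrt n\,p+\sum_h\gamma_h\lesssim np\zeta/\Lambda^{10}.\tag{5}$$
Here we used $\sqrt n\,\zeta\ge1/\zeta\ge\Lambda^{11}$. This proves (a).

**Step 2: One vector for each isolated hub.** Call a resonant hub *isolated* if $J_h\le\zeta/\Lambda^5$. By Proposition 1(b), the resonant hubs that are not isolated number $\lesssim np\zeta/\Lambda^5$.

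For an isolated $h$, the function $f_h$ has a root $E_h$ within $\zeta/2$ of $E$. The vector $\phi=(R(E_h)X_h,e_h)$ has norm at most $C$, and
$$(E_h-A)\phi=-\big(b_hu,\ \Theta(E_h)e_h\big)$$
has norm at most $2\zeta/\Lambda^5$. Hence $\chi=\Pi\phi$ satisfies $\|\chi-\phi\|\le4/\Lambda^5$. For every hub $h'$, it follows that
$$|\chi_{h'}-\mathbf 1\{h'=h\}|\le4/\Lambda^5,\qquad |\chi_{h'}|\le Ca_{h'}.\tag{6}$$
In particular $a_h\ge c$. Since $\operatorname{rank}\Pi=\sum_ja_j^2$, Proposition 1(c) gives (b).

**Step 3: Mass at typical nodes.** Expand $\chi$ in the eigenvectors of the window and apply (2) to each. Replace $R(\lambda)$ by $R(E)$, using $|R(\lambda)-R(E)|\le\zeta\bar R$ and Cauchy–Schwarz. With (6) and $\zeta\le\Lambda^{-5}$, we obtain $|\chi_j-(R(E)X)_{jh}|\le C\varepsilon_j$ for $j\in V_0$, where
$$\varepsilon_j=|u_j|+\Lambda^{-5}\sum_{h'\in H_*}(\bar RX)_{jh'}+\sum_{h'\notin H_*}(\bar RX)_{jh'}a_{h'}.$$
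This bound does not depend on the isolated hub $h$. The columns of $\bar RX$ have sums $\lesssim1$, so (4) and (5) give $\sum_j\varepsilon_j\lesssim np\zeta/\Lambda^5=nt/\Lambda^2$. Thus $C\varepsilon_j\le t/2$ for all but $o(n)$ nodes.

Each hub satisfies $|(R(E)X)_{jh}|\ge t$ for only $\lesssim1/t$ nodes $j$. The resonant hubs that are not isolated therefore account for $\lesssim n/\Lambda^2$ nodes in Proposition 1(d). For all but $o(n)$ nodes, some isolated hub then gives $|\chi_j|\ge t/2$. Since $|\chi_j|\le Ca_j$, this proves (c).

**Step 4: The signal.** Let $E=E_0$ and $\mathcal G=\{h:\gamma_h<1,\ |f_h(E_0)|>\zeta\}$. Proposition 1 gives $|H\setminus\mathcal G|\lesssim np\zeta$. Set $x_h=b_h/f_h(E_0)$ on $\mathcal G$ and $x_h=0$ elsewhere. For $\phi=(u+R(E_0)Xx,\,x)$, direct calculation gives
$$(E_0-A)\phi=-\big((b^\top x)u,\ b|_{H\setminus\mathcal G}+\Theta(E_0)x\big).$$
Parts (a) and (b) of Proposition 1 give
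$$\|x\|^2\lesssim p/\zeta,\qquad |b^\top x|\lesssim p,\qquad \|\Theta x\|_1\lesssim\sqrt n\,p\zeta,\qquad \|\Theta x\|_\infty\lesssim n^{-1/2}.$$
Hence $\|(E_0-A)\phi\|^2\lesssim p\zeta$ and $\|\phi-u\|^2\lesssim p/\zeta$. Therefore $\|(I-\Pi)u\|^2\lesssim p/\zeta$, which proves (d). ∎

### 3.3 Proof of Theorem 1

Write $m(s)=\{1-\eta(\sigma^2-s^2)^2\}^T$. This lies in $[0,1]$ at every singular value.

**Step 1: Choosing the window.** We find $W\subset\mathcal I$ such that $m\le n^{-10}$ at the singular values outside $W$, and
$$\sum_{h\in H}a_h\le n^{1/2-c},\qquad \|m(A)\Pi u\|\gtrsim1.\tag{7}$$

In case (i), take $\delta$ with $(1-\delta)\tau>1/2$, let $W=\mathcal I$, and choose $C_T$ large. The first bound in (7) follows from $|H|\lesssim np$. For the second, $\|(A-E_0)u\|=\|b\|=o(1)$, and $m\gtrsim1$ within distance one of $E_0$ because $E_0-\sigma=o(d)$.

In case (ii), take $\sigma=\sigma_n$ from Lemma 1, and let $W$ have center $\sigma$ and half-width $T^{-1/2}\log^2n$. Here $\beta=1/2-\tau+\kappa/2<1/4$. Proposition 2(a) gives $\sum_ha_h\lesssim n^{1/2-\kappa/2+\delta\tau}$, which suffices for small $\delta$. Also $m\ge1/2$ within $T^{-1/2}$ of $\sigma$. Proposition 2(d), with $\zeta=T^{-1/2}/2$, then gives the second bound.

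**Step 2: An $\ell_1$ bound.** Condition on $B$. Up to an error of norm $n^{-9}$, the vector $w$ is w.h.p. the left half of
$$\tilde w=\sqrt2\sum_{\lambda\in W}m(\lambda)g_\lambda\psi^\lambda,$$
where the $\psi^\lambda$ are orthonormal eigenvectors and the $g_\lambda$ are independent standard normals. Put $Y=\langle\tilde w,u\rangle$. By (7), w.h.p. $|Y|=n^{o(1)}$.

By (2) and Minkowski's inequality, coordinate $j\in V_0$ of $\tilde w-Yu$ has standard deviation at most $\sqrt2\sum_h(\bar RX)_{jh}a_h$. Coordinate $h\in H$ has standard deviation at most $\sqrt2a_h$. Summing and using Markov's inequality gives $\|\tilde w-Yu\|_1\lesssim n^{1/2-c}$ w.h.p.

Thus $|w_j-Yu_j|<|Y|/(2\sqrt N)$ at all but $\lesssim n^{1-c}$ left nodes. By Lemma 1, $|u_j-y_j|<1/(2\sqrt N)$ at all but $O(n/d)$ nodes. At every remaining left node, $\operatorname{sgn}w_j=z_1(j)\operatorname{sgn}Y$.

**Step 3: Failure of $k$-means.** Let $\tau<1$. Step 2 gives $\|w\|_1\lesssim\sqrt n$. Apply Proposition 2(b) at $E=\sigma$, with a small $\beta$ in case (i) and with $\zeta=T^{-1/2}$ in case (ii). It supplies $n^{c}$ singular values with $m\ge1/2$. Therefore $v=w/\|w\|$ satisfies $\|v\|_1^2\le n^{1-c}$ w.h.p., after decreasing $c$.

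An optimal $2$-means partition maximizes
$$V(S)=\Big(\sum_{j\in S}v_j\Big)^2\Big/|S|+\Big(\sum_{j\notin S}v_j\Big)^2\Big/|S^c|.$$
If both parts have at least $n^{1-c/2}$ nodes, then $V(S)\le2n^{-c/2}$.

On the other hand, we may assume that the positive entries $v_{(1)}\ge v_{(2)}\ge\cdots$ carry at least half of $\|v\|^2$. Some $k$ then has $kv_{(k)}^2\ge1/(2+2\log n)$, and the $\ell_1$ bound forces $k<n$. The top $k$ entries give $V(S)\ge1/(2+2\log n)$. Hence an optimal partition has a part of size $o(n)$, and its error is $1/2-o(1)$. ∎

### 3.4 Proof of Theorem 2

Take $\zeta=n^{-\alpha+\kappa/2}$, which is wide, and $W=[\sigma-\zeta,\sigma+\zeta]$. By (4), $nt^2\ge n^c$. Write $w=\Phi g$, where $\|\Phi\|\le1$.

**Step 1: Most rows of $\Phi$ have norm at least $ct$.** The multipliers of $M^T$ on $W$ are at least $(1-C\zeta^2/d^2)^T\ge1/2$. In case (ii), Bernstein's polynomial inequality on $[-\|B\|,\|B\|]$ bounds the derivative of $s\mapsto q(s^2)$ on $W$ by $C\deg(q)/d$. So $|q(s^2)|\ge1/4$ on $W$. Row $j$ of either matrix thus has norm at least $a_j/4$, and Proposition 2(c) applies.

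It remains to allow a projection. The matrices $M$ and $PMP$ have spectra in $[0,1]$ and differ by a matrix of bounded rank. The difference of their resolvents has the same rank, so its Frobenius norm is at most $C/\operatorname{dist}(z,[0,1])$. Cauchy's formula on the circle $|z|=1+1/k$ gives
$$\|M^k-(PMP)^k\|_F\le C\log(k+1).$$
Since $(PM)^T=(PMP)^{T-1}M$ for $T\ge2$, we obtain $\|(PM)^T-M^T\|_F\le C\log n$. This is immediate for $T\le1$. Because $nt^2\ge n^c$, all but $o(n)$ rows of the difference have norm $o(t)$.

**Step 2: The signs decorrelate.** Let $\Sigma=\Phi\Phi^\top$, and let $S$ be the set of rows from Step 1. Since $\Sigma^2\preceq\Sigma$, the correlations $\rho_{jk}$ of $w$ given $B$ satisfy
$$\sum_{j,k\in S}\rho_{jk}^2\le\frac{C}{t^2}\sum_{j\in S}\frac{(\Sigma^2)_{jj}}{\Sigma_{jj}}\le\frac{Cn}{t^2}=o(n^2).$$
For centered Gaussians, $|\mathbb E\operatorname{sgn}w_j\operatorname{sgn}w_k|=\frac2\pi|\arcsin\rho_{jk}|\le|\rho_{jk}|$. By Chebyshev's inequality, each left community w.h.p. contains $n/4+o(n)$ positive entries and $n/4+o(n)$ negative entries. This proves the claim about signs.

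For any threshold, one of the two parts contains no negative entries or no positive entries. That part misses at least $n/4-o(n)$ nodes of whichever community it is matched with. ∎

# Supplementary Material

## S1 Preparation: Proof of Lemma 1

We use Theorem 2.1 of Le et al. (2017), in the following form. Consider a graph on $N$ nodes with independent edges, and let $d_*=N\max p_{ij}$. With probability $1-N^{-10}$, every graph $A'$ obtained by deleting edges incident to a set of at most $10N/d_*$ nodes satisfies $\|A'-\mathbb EA\|\le C(\sqrt{d_*}+\sqrt{d'})$, where $d'$ is its maximum degree.

By (1), all degrees are $O(d^2)$ with the required probability. Taking $A'=A$ gives $\|A\|=O(d)$.

**Step 1: Geometry.** The expected number of subtrees on $s$ nodes is at most $N(Cd)^s$. Given such a tree, the number of further edges meeting it exceeds $x$ with probability at most $e^{2ds-x}$. Hence, with probability $1-n^{-10}$,
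$$\sum_{j\in S}\deg j\le C(d|S|+\log n)\quad\text{for every connected set }S.\tag{S1}$$
Call a node *heavy* if its degree exceeds $d^{3/2}$. With probability $1-O(n^{-10})$, there are $O(nd)$ edges, at most $ne^{-d}$ nodes are heavy, and no two nodes have $20$ common neighbors. These follow from Chernoff's inequality on each side and a first-moment bound.

If $L$ heavy nodes lie within distance two of a node, they lie in a connected set of size at most $2L+1$. So (S1) gives $L=O(\sqrt d\log d)$.

Put $\omega_j=d+\deg j$ and $\|F\|_\omega=\max_j(|F|\omega)_j/\omega_j$. This norm is submultiplicative and is within a factor $O(d)$ of the maximum absolute row sum. Applying (S1) to closed neighborhoods gives
$$\|A\|_\omega+\|\mathbb EA\|_\omega\le Cd\log d.\tag{S2}$$
This proves the bound on spheres in (c).

**Step 2: Stars.** At each heavy node of $V_0$, take the edges to neighbors that are not heavy and have no other heavy neighbor. These edges form disjoint stars with fewer than $D$ leaves. Let $S$ be their adjacency matrix. By Step 1, each star omits at most $d$ edges of its center.

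Deleting the stars and all edges at hubs leaves maximum degree at most $d^{3/2}$. The cited theorem therefore gives
$$A_0=S+Y+Q,\qquad Q=(\mathbb EA)|_{V_0},\qquad \|S\|\le(1-\delta/2)\mu,\qquad \|Y\|\le Cd^{3/4},$$
with $|Y|\le A+\mathbb EA$. The entries of $Q$ are at most $2d/n$, so the rest of (c) follows.

Let $P_0$ project on the vectors that are constant on each class. Because few nodes are heavy, $\|SP_0\|=o(1)$ and $\|Q-\mathbb EA\|=o(1)$. So $A_0$ is within $Cd^{3/4}$ of the block-diagonal matrix $Q+(I-P_0)S(I-P_0)$. Weyl's inequality and the Davis–Kahan theorem give (a), except for the $\ell_\infty$ bound. They also give $\|R(E)\|\le C/d$.

**Step 3: Row sums of the resolvent.** Let $\Gamma$ be the circle $|z-\mu|=\delta\mu/4$. On a star with $k$ leaves,
$$G_S:=(z-S)^{-1}=\frac1z+\frac{zS+S^2}{z(z^2-k)}.$$
For $z\in\Gamma$ we have $|z^2-k|\ge cd^2$. By (S2), $\|G_S\|_\omega\le C\log^2d/d$ and $\|G_SY\|_\omega\le C\log^3d$. Also $\|G_SY\|\le Cd^{-1/4}$.

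Expand $\tilde G=(z-S-Y)^{-1}=\sum_{k\ge0}(G_SY)^kG_S$. The first $\lceil10\log_dn\rceil$ terms have row sums $\lesssim1$, and the remainder has norm at most $n^{-2}$. Next,
$$G_0:=(z-A_0)^{-1}=\tilde G+\tilde G(Q+QG_0Q)\tilde G.$$
Since $\|G_0\|\le C/d$, the entries of $Q+QG_0Q$ are $O(d/n)$. Thus $|G_0|$ has row sums $\lesssim1$ on $\Gamma$.

We have
$$R(E)=\frac1{2\pi i}\oint_\Gamma\frac{G_0(z)}{z-E}\,dz,\qquad uu^\top=\frac1{2\pi i}\oint_\Gamma G_0(z)\,dz.$$
Taking $\bar R$ to be twice the average of $|G_0|$ over $\Gamma$ proves (b). The second identity gives $\|u\|_\infty\|u\|_1\lesssim1$. Since $\|u\|_1\ge\sqrt N\langle u,y\rangle$, this completes (a).

**Step 4: The last two claims.** On each side, the coordinates of $(A-\mu)y$ are independent, so Chebyshev's inequality gives $\|(A-\mu)y\|^2=O(d)$ w.h.p. Also $\|(A-A_0)y\|=o(1)$. The gap in (a) then gives $\|u-y\|^2=O(1/d)$.

Define $E_0=\mu$ when the preceding event of probability $1-O(n^{-10})$ fails. Suppose two graphs in that event differ in one edge. Their trimmed matrices differ in $\lesssim1$ entries, so
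$$|E_0'-E_0|\,\langle u,u'\rangle=|u'^\top(A_0'-A_0)u|\lesssim1/n.$$
Resampling an entry of $B$ changes it with probability $O(d/n)$. The Efron–Stein inequality gives $\operatorname{Var}E_0\lesssim1/n$, so we may take $\sigma_n=\mathbb EE_0$. ∎

## S2 Distribution of the Resolvent Entries

### S2.1 A Recursion on the Poisson Tree

Let $r=\lfloor(1/2-\delta)\log_dn\rfloor$ and $E\in\mathcal I$, and note that $E\le d$. Give each node $v$ an infinite list of potential children, of which the first $\xi_v\sim\mathrm{Poisson}(d)$ are present. Set $g_v=0$ if $v$ has depth above $r$ or $\xi_v+1\ge D$. Otherwise set
$$g_v=1\Big/\max\Big\{E-\sum_{v'\text{ child of }v}g_{v'},\ \delta\mu/4\Big\}.\tag{S3}$$
Nonzero values lie in $[1/E,C/d]$.

Let $\mathcal J=[1/(E-2),1/(E-4)]$. Call a law $\nu$ *$K$-steerable* if, for some constant $C$ and all $x\in\mathcal J$,
$$\nu([x\pm Cd^{-3}])\ge e^{-Cd},\qquad \nu([x\pm Cd^{-K}])\ge e^{-Cd^2}.$$
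For such a law and any bounded $x\ge2$, there is $m=O(d)$ with
$$\nu^{*m}([x\pm Cd^{-K}])\ge e^{-O(d^2)}.\tag{S4}$$
To see this, let $x_0$ be the midpoint of $\mathcal J$ and let $m$ be the integer nearest to $x/x_0$. Then $|x/m-x_0|\le(1/4+o(1))E^{-2}$, while $\mathcal J$ has half-length at least $E^{-2}$. Use the first bound repeatedly to keep the $i$-th partial sum within $Cd^{-3}$ of $ix/m$. Use the second bound for the last summand.

**Lemma S1.** *The law $\nu$ of the root value has the following properties.*

*(a) $\nu([1/E\pm C_1/E^2])\ge1-e^{-cd}$ for a constant $C_1$.*

*(b) $\nu$ is $K$-steerable for every fixed $K$.*

*(c) $|\hat\nu(\theta)|\le Cd^{60}/|\theta|+e^{-cd}$ for $d^{60}\le|\theta|\le n^{1/3}$.*

*Proof.* Part (a) holds because the root has at most $2d$ children with probability $1-e^{-cd}$.

For (b), consider a node of depth below $r$ and fix $x\in[2,4]$. With probability at least $1/2$, its first $\lceil5d\rceil$ potential children have nonzero values. One of their partial sums is then within $C/d$ of $x$. The independent variable $\xi_v$ selects that sum with probability at least $e^{-Cd}$, so the node's law is $3$-steerable. If the children's law is $K$-steerable, (S4) shows that the parent's law is $(K+2)$-steerable. Induction proves (b).

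For (c), put $a=c_0d^{20}/|\theta|$ with $c_0$ small.

**Step 1: A switch of size about $a$.** Start at a node $v_0$ of depth $10$ and follow first children $v_1,v_2,\dots$. Let $\Delta_l$ be the absolute difference in $g_{v_0}$ between the choices $\xi_{v_l}=2k$ and $\xi_{v_l}=2k+1$, where $k=\lfloor\xi_{v_l}/2\rfloor$. It does not depend on the parity of $\xi_{v_l}$.

With probability $1-o(1)$, every $v_l$ with $l\le r-11$ has between $d/2$ and $2d$ children, and its first $2d+1$ potential children have nonzero values. On this event the maximum in (S3) is inactive along the path. A difference passing through $v_i$ is multiplied by the product of the two values of $g_{v_i}$. The relative differences between these values decay geometrically up the path, so uniformly in $l$,
$$\Delta_l\asymp d^{-1}\prod_{i\le l}g_{v_i}^2.$$
Hence $\Delta_0\asymp d^{-3}$, $\Delta_{l+1}\asymp d^{-2}\Delta_l$, and $\Delta_{r-11}\lesssim n^{-1+2\delta}$. Some $\Delta_l$ therefore lies in $[ad^{-3},a]$.

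By pigeonhole, there is a deterministic $l$ for which, with probability at least $1/(2r)$,
$$\Delta_l\in[ad^{-3},a]\quad\text{and}\quad d/5\le\lfloor\xi_{v_l}/2\rfloor\le d.$$
Call $v_0$ *active* on this event. Given everything else, both parities then have probability at least $1/4$.

**Step 2: Many independent switches.** From the root, follow the first $\lfloor d/2\rfloor$ children for ten generations. This gives $L\asymp d^{10}$ nodes of depth $10$. With probability $1-e^{-cd}$, all their ancestors have between $d/2$ and $2d$ children, and at least $cd^8$ of them are active.

Condition on everything except the active parities. As a function of the $L$ values at depth $10$, the root value has first derivatives $\asymp d^{-20}$ and bounded second derivatives. Linearizing it changes the characteristic function by at most $C|\theta|L^2a^2\le Cd^{60}/|\theta|$.

After linearization, each active parity contributes an independent two-point phase with gap in $[cd^{-3},1]$. The product of their characteristic functions has modulus at most $(1-cd^{-6})^{cd^8}\le e^{-cd}$. ∎

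### S2.2 Transfer to the Network

**Lemma S2.** *Fix a sequence $\ell$ with $d^\ell\le n^{1/2-2\delta}$. W.h.p., for all $E\in\mathcal I$:*

*(a) In each class, the empirical law of $R_{jj}(E)$ over $j\in U$ has the three properties in Lemma S1.*

*(b) For all but $o(n)$ nodes $j$, there are $\gtrsim d^\ell$ nodes $k\in U$ with $R_{jk}(E)\ge\frac12d^{-\ell-1}$.*

*Proof.* Suppose the ball of radius $r+1$ around $j\in U$ is a tree. Let $\mathcal T$ be the ball of radius $r$ in $A_0$, and put $\phi=(E-A_{\mathcal T})^{-1}e_j$.

By Lemma 1(c) and Schur's formula, the diagonal resolvent entries of the descendant subtrees satisfy (S3), with the maximum inactive. The entry $\phi_k$ is the product of these values along the path from $j$ to $k$.

We have $(E-A_0)\phi=e_j-\rho$, where $\rho$ is supported at distance $r+1$. The sphere bounds give $\|\phi\|_1,\|\rho\|_1\lesssim1$ and $\|\rho\|^2\lesssim d^{-r}$. Moreover,
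$$Re_j=\phi-(u^\top\phi)u+R\rho,\qquad R_{jj}=\phi_j-(u^\top\phi)(u_j+u^\top\rho)+\rho^\top R\rho.$$
Therefore
$$\|Re_j-\phi\|^2\lesssim d^{-r},\qquad |R_{jj}-\phi_j|\lesssim d^{-r}.\tag{S5}$$

For (a), sample $\lceil n^c\rceil$ nodes independently from a class, with $c$ small. W.h.p. all have degree below $(1-2\delta)\mu^2$. Their balls have expected total size $\lesssim n^{1/2-\delta+c}$. Breadth-first exploration therefore couples them with independent Poisson trees, with failure probability $o(1)$. This single coupling does not depend on $E$.

Use the test functions $e^{i\theta x}$ with $|\theta|\le n^{1/3}$, and $(1-n^{1/3}\operatorname{dist}(x,\mathcal K))_+$ for intervals $\mathcal K\subset[-1,1]$. Apply Hoeffding's inequality once to the sample given the graph, and once to the independent trees. With (S5), the empirical and tree expectations differ by at most $n^{-c'}$, simultaneously on any fixed polynomial grid of parameters.

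This extends to all $E$, $\theta$ and $\mathcal K$ by Lipschitz continuity, since (S3) is $C^r$-Lipschitz in $E$. As $n^{-c'}\ll e^{-Cd^2}$, the three properties transfer.

For (b), delete from the Poisson tree every node with more than $2d$ children. What remains is a branching process with offspring mean $(1-o(1))d$ and variance $O(d)$. By Chebyshev's inequality, it has $\gtrsim d^\ell$ nodes at depth $\ell$ with probability $1-O(1/d)$. Hence w.h.p. all but $o(n)$ nodes $j$ have a tree neighborhood with this property.

The corresponding nodes $k$ lie in $U$ and have $\phi_k\ge d^{-\ell-1}$. By (S5), only $\lesssim d^{2\ell-r}\lesssim d^\ell n^{-\delta}$ of them can have $R_{jk}<\frac12d^{-\ell-1}$. ∎

## S3 Hub Statistics

### S3.1 Conditional Independence

Let $\mathcal F$ record $H$ and all potential edges except those between $H$ and $U$. It determines $A_0$, $U$ and the set of pure hubs.

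By (1), w.h.p. each side has $n^{1+o(1)}p$ hubs and $|U|=N-o(n)$. An impure hub has a neighbor of degree at least $(1-2\delta)\mu^2$, so a first-moment bound leaves $\lesssim\Lambda np^2$ impure hubs. Fix a realization of $\mathcal F$ with these properties, with all revealed degrees $O(d^2)$, and with the conclusions of Lemmas 1 and S2 for $A_0$.

Given $\mathcal F$, the unrevealed edges have their original product law conditioned on two events: every hub has degree at least $D$, and every node of $U$ has degree below $D$.

Impose only the first event. The hubs are then independent, and each has $O(d^2)$ neighbors in expectation. By symmetry within classes, each unrevealed edge has probability $O(d^2/n)$. A node of $U$ thus acquires $\delta\mu^2$ hub neighbors with probability at most $(Cd^2|H|/n)^{\delta\mu^2}=n^{-\omega(1)}$. A hub exceeds degree $\log n$ with probability $n^{-\omega(1)}$.

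At a cost $o(1)$ in total variation, we may therefore use the law $\mathbb P^*$ under which the hubs are independent, each conditioned on $D\le\deg h\le\log n$.

### S3.2 A Local Limit Estimate

**Lemma S3.** *Let $h$ be pure, let $k\in U$ lie on the opposite side, and let $E\in\mathcal I$ and $n^{-0.3}\le s\le1$. Then $\mathbb P^*(k\sim h)\lesssim1/n$ and*
$$\mathbb P^*(k\sim h,\ |f_h(E)|\le s)\lesssim s/n.$$
*For every set $Z$ of at most $\sqrt n$ nodes,*
$$\mathbb P^*(k\sim h,\ |f_h(E)|\le s,\ h\text{ has no other neighbor in }Z)\gtrsim s/(\Lambda n).$$

*Proof.* Given $\deg h=m$, the neighbors are $m$ independent draws conditioned to be distinct. The sampling weights are proportional to the edge odds, so they have order $1/n$ and are constant on each class. This gives the first bound.

Use unconditioned draws, and fix the first to be $k$. A coincidence has probability $\lesssim1/n$. Another draw falls in $Z$ with probability $\lesssim n^{-1/2}$. By Lemma 1(b) and Markov's inequality, the off-diagonal terms of $X_h^\top RX_h$ exceed $s/2$ in total absolute value with probability $\lesssim1/(ns)$. All three probabilities are smaller than $s$ by a power of $n$.

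It remains to study the diagonal terms. Apart from $R_{kk}=O(1/d)$, they are independent with a law $\nu$ that mixes two laws from Lemma S2(a). For a large constant $K$, Lemma S1(c) and Assumption 1 give
$$|\hat\nu(\theta)|^{\mu^2/2}\le1/n\qquad\text{for }d^K\le|\theta|\le n^{1/3}.\tag{S6}$$
Esseen's inequality bounds the probability that their sum lies in a given interval of length $3s$ by
$$Cs\int_{|\theta|\le1/s}|\hat\nu(\theta)|^{m-1}\,d\theta\lesssim s.$$
This proves the upper bound.

For the lower bound, take $m_1=\lfloor E(E-C_1-4)\rfloor$ draws. Let $\varrho$ be the density of their sum plus $sV$, where $V$ is independent and has a fixed smooth density supported on $[-1/8,1/8]$. By Lemma S1(a), $\varrho$ has mass $1-o(1)$ in $[E-2C_1-6,E-3]$. Hence $\varrho(x_*)\ge c$ at some point $x_*$ of this interval.

Fourier inversion, (S6), and the rapid decay of the transform of $sV$ beyond $n^{1/3}$ give
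$$|\varrho(x)-\varrho(x_*)|\le d^{2K}|x-x_*|+o(1).$$
So whenever $|x-x_*|\le Cd^{-2K-1}$, the sum of the $m_1$ draws is within $s/8$ of $x$ with probability at least $cs$.

By (S4), a further $m_2=O(d)$ draws have sum within $Cd^{-2K-1}$ of $E-x_*-R_{kk}$ with probability $e^{-O(d^2)}\gtrsim1$. Thus for $m=1+m_1+m_2$, the full diagonal sum is within $s/8$ of $E$ with probability $\gtrsim s$.

Finally, $m=E^2+O(d)$ lies between $D$ and $D+2\delta\mu^2$. By (1), $\mathbb P^*(\deg h=m)\gtrsim1/\Lambda$. ∎

### S3.3 Proof of Proposition 1

The functions $f_h$ and the entries of $RX$ have derivatives $\lesssim1$. It suffices to prove each claim with overwhelming $\mathbb P^*$-probability at every point of a grid of mesh $n^{-2}$, using $\zeta/4$ in place of $\zeta/2$ and $2t$ in place of $t$.

Summing the upper bound of Lemma S3 over dyadic $s\in[\zeta,1]$ gives, for pure $h$,
$$\mathbb E^*[\mathbf 1\{k\sim h\}/F_h]\lesssim1/n.$$
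It follows that
$$\mathbb E^*[1/F_h]\lesssim1,\qquad \mathbb E^*[J_{hh'}/F_h\mid X_{h'}]\lesssim\|\bar RX_{h'}\|_1/n\lesssim1/n.\tag{S7}$$

**Part (a).** Apply Chernoff's inequality to the independent variables $\zeta/F_h\in[0,1]$, and use $np\zeta\ge n^c$.

**Part (b).** Expose the impure hubs first, and then the pure hubs in a fixed order. For pure $h$, let $\gamma_h^-$ be the minimum of $1$ and $\sum J_{hh'}/F_h$, where the sum is over previously exposed hubs. By (S7), its conditional mean is $\lesssim p$. Chernoff's inequality for adapted variables gives $\sum_h\gamma_h^-\lesssim np^2+1$.

Repeat with the pure hubs in reverse order, and add the impure hubs. This gives
$$\sum_h\gamma_h\lesssim\Lambda np^2+1\lesssim np\zeta/\Lambda^{10},$$
by (4). For the second claim, condition on $X_{h'}$. The summands are then independent, lie in $[0,1]$, and have total mean $\lesssim p$. Their sum is at most $\log^2n$ with overwhelming probability.

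**Part (c).** Sum the lower bound of Lemma S3 over $k$, and use $\deg h\le\log n$. Each pure hub is then resonant with probability $\gtrsim\zeta/\Lambda$. Chernoff's inequality finishes the argument.

**Part (d).** Let $\ell$ be the least integer with $d^\ell\ge\Lambda^2/(p\zeta)$. By (4), $d^\ell\le n^{1/2-2\delta}$. For a node $j$ as in Lemma S2(b), put
$$t'=\tfrac12d^{-\ell-1},\qquad Z_1=\{k\in U:R_{jk}\ge t'\},\qquad Z=\{k:|R_{jk}|\ge t'/(2\log n)\}.$$
Then $|Z_1|\gtrsim d^\ell$. Lemma 1(b) gives $|Z|\lesssim d^\ell$, so $|Z|\le\sqrt n$.

If a pure hub has a neighbor in $Z_1$ and no other neighbor in $Z$, then $|(RX)_{jh}|\ge t'/2\ge2t$. For a given hub, these events are disjoint over the choice of that neighbor. By Lemma S3, the expected number of such hubs with $|f_h(E)|\le\zeta/4$ is
$$\gtrsim np\cdot d^\ell\cdot\frac{\zeta}{\Lambda n}\ge\Lambda.$$
The hubs are independent, so one exists with overwhelming probability. A union bound over $j$ and the grid completes the proof. ∎
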